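\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\pf}[1]{\noindent\textbf{Proof#1 :} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{A short proof of the exact prediction error in functional linear regression with functional outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Crambes and Mas gave an expansion, with exact constants, of the mean square prediction error of the principal component estimator in the model $Y=SX+\varepsilon$. We give a short proof, for the same range of dimensions and with the same remainder rates. The empirical projector and the regularized inverse are both averages of the resolvent over one circle centered at the origin. On this circle a Poisson kernel identity and one fourth moment bound control the bias and the variance together. The hypotheses of the original statement need a repair, because convexity of the eigenvalues does not suffice. We work under weaker forms of the eigenvalue inequalities used in the original proof, and show that they are necessary.
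\end{abstract}

\section{Introduction}

\subsection{The model}

A standard way of predicting one random curve from another is to regress the first on the leading principal components of the second. These components are estimated from the data. The main theorem of Crambes and Mas (2009), Theorem 3 in the arXiv version to which we refer throughout, says that estimating them has no effect on the leading terms of the risk. The purpose of this note is to prove that result simply.

Let $H$ be a separable real Hilbert space of infinite dimension, and let $(X_i,Y_i)_{i\ge1}$ be independent copies of a centered pair in $H\times H$ such that
\[
Y=SX+\varepsilon,\qquad \E(\varepsilon|X)=0 .
\]
The linear operator $S$ is unknown, and the first $n$ pairs are used to predict $S(X_{n+1})$. We write $f\otimes g=\langle g,\cdot\rangle f$. For operators, $\|\cdot\|_p$ is the Schatten norm, so that $p=1,2,\infty$ give the trace, Hilbert--Schmidt and operator norms.

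\subsection{Estimation}

Put
\[
\Gamma=\E(X\otimes X),\qquad \Gamma_n=\frac1n\sum_{i=1}^nX_i\otimes X_i,\qquad \Delta_n=\frac1n\sum_{i=1}^nY_i\otimes X_i .
\]
The operator $\Gamma$ is trace class and injective. Let $(\lambda_j,e_j)$ and $(\widehat\lambda_j,\widehat e_j)$ be the eigenelements of $\Gamma$ and $\Gamma_n$, in nonincreasing order. For a dimension $k$, the estimator is
\[
\widehat S_n=\Delta_n\Gamma_n^\dag,\qquad \Gamma_n^\dag=\sum_{j\le k}\widehat\lambda_j^{-1}\,\widehat e_j\otimes\widehat e_j .
\]
We denote by $Q$ and $\widehat Q$ the orthogonal projectors onto $\{e_1,\dots,e_k\}^\perp$ and $\{\widehat e_1,\dots,\widehat e_k\}^\perp$.

\subsection{Assumptions}\label{assumptions}

\textbf{Assumptions on $S$ and on the noise}

The operator $S$ is Hilbert--Schmidt, and $\E(\|\varepsilon\|^2|X)$ equals a constant $\sigma_\varepsilon^2>0$. Crambes and Mas use the latter condition tacitly when they compute the variance.

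\medskip\noindent\textbf{Moment assumptions on $X$}

As in their paper, the scores $\xi_j$ in $X=\sum_j\sqrt{\lambda_j}\,\xi_je_j$ are independent, centered and of variance one. From their Bernstein condition we keep only that $\sup_j\E|\xi_j|^p<\infty$ for every $p\ge1$.

\medskip\noindent\textbf{Assumptions on the spectrum of $\Gamma$}

There are $\kappa>0$ and $k_0\ge2$ such that, for $k\ge k_0$,
\begin{equation}\label{H}
\lambda_k-\lambda_{k+1}\ge\frac{\lambda_k}{\kappa k},\qquad \sum_{j>k}\lambda_j\le\kappa\,\lambda_k\,k\log k .
\end{equation}
The original proof uses the stronger inequalities $\lambda_k-\lambda_{k+1}\ge\lambda_k/(k+1)$ and $\sum_{j\ge k}\lambda_j\le(k+1)\lambda_k$, which it presents as consequences of the convexity of $j\mapsto\lambda_j$. They do not follow from convexity, and Proposition \ref{necessary} shows that the theorem does not either.

\medskip\noindent\textbf{Assumption of nondegeneracy}

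At least one of the following holds:
\begin{equation}\label{N}
\begin{array}{l}
\text{(a) there is $a>0$ such that $\lambda_j\ge e^{-aj}$ for all $j$;}\\[2pt]
\text{(b) the $\xi_j$ have densities bounded by a common constant.}
\end{array}
\end{equation}
This serves only to integrate the loss over the rare samples on which perturbation theory fails. The original proof discards the samples with badly located eigenvalues, and if one does likewise, (\ref{N}) is not needed.

All the spectra that Crambes and Mas list with their assumptions satisfy (\ref{H}) and (\ref{N}a). These are the multiples of $j^{-1-\alpha}(\log j)^{-\beta}$, $j^{-\beta}e^{-\alpha j}$ and $j^{-1}(\log j)^{-1-\alpha}$, with $\alpha>0$. Every Gaussian $X$ satisfies (\ref{N}b).

\section{Asymptotic results}

\subsection{Mean square prediction error and optimality of the assumptions}

\begin{theorem}\label{main}
Under the assumptions of Section \ref{assumptions} there are $c_0,C>0$, independent of $k$, $n$ and $S$, such that for $k\ge k_0$ and $(k\log k)^2\le c_0n$,
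\begin{equation}\label{mse}
\E\big\|\widehat S_n(X_{n+1})-S(X_{n+1})\big\|^2=\sigma_\varepsilon^2\frac kn+\sum_{j>k}\lambda_j\|Se_j\|^2+A_n+B_n,
\end{equation}
where
\[
|A_n|\le C\|S\|_2^2\,\frac{k^2\lambda_k}{n},\qquad -C\,\frac{k^2\log k}{n^2}\le B_n\le C\,\frac{k^2}{n^2}.
\]
Without (\ref{N}), the same holds with the loss multiplied by the indicator of an event $\G$ that depends only on $X_1,\dots,X_n$ and has $\Prob(\G^c)\le Cn^{-40}$.
\end{theorem}

This covers the whole range $(k\log k)^2/n\to0$ of the original theorem. The bounds are two-sided, and the upper bound on $B_n$ gains a logarithm. The original bound on $A_n$ is printed with $\|S\|_2$ in place of $\|S\|_2^2$. The square is dictated by homogeneity, and on any ball of Hilbert--Schmidt operators our bound implies the printed one.

The next result justifies the changes in the hypotheses. It plays no part in the proof of Theorem \ref{main}. Let $\rho_n(k,S)$ be the risk minus the first two terms on the right of (\ref{mse}). Say that \emph{the expansion holds} if, for each sequence $k=k_n\to\infty$ with $(k\log k)^2/n\to0$, there is $C$ such that
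\[
|\rho_n(k,S)|\le C\big(\|S\|_2^2\,k^2\lambda_k/n+k^2\log k/n^2\big)
\]
for all large $n$ and all $S$.

\begin{proposition}\label{necessary}
Keep the assumptions on $S$, the noise and the moments.
\begin{enumerate}
\item[(i)] Suppose that (\ref{N}) holds and that $\lambda_j$ is eventually strictly decreasing, as it is under convexity. Then the expansion holds if and only if (\ref{H}) does.
\item[(ii)] Even the upper bound on $\rho_n$ fails for some Gaussian $X$ with convex eigenvalues.
\item[(iii)] If (\ref{N}) is dropped, the upper bound fails for some $X$ with sub-Gaussian scores and convex eigenvalues satisfying (\ref{H}).
\end{enumerate}
\end{proposition}

\subsection{Comparison with existing results - Conclusion}

Crambes and Mas, following Cardot, Mas and Sarda (2007), draw a small circle around each of $\lambda_1,\dots,\lambda_k$ and locate each empirical eigenvalue in its own circle. They bound the linear term of the projector by splitting multiple sums into several ranges. The higher order terms require a second argument, which is sketched, and $\Gamma_n^\dag$ requires a third. The cross term between the truncation bias and the error of the projector is not written out. We know of no other proof of (\ref{mse}).

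Here there is one circle, which is centered at zero and crosses the $k$-th gap. Because of its center, the squared modulus of the resolvent is a Poisson kernel and is integrated exactly. One series then represents both $\widehat Q$ and $\Gamma_n^\dag$. Its mean is estimated once, in Lemma \ref{mean}, and this gives both the cross term and the variance. Apart from textbook operator theory, the only result we quote is the matrix Bernstein inequality.

Later studies of this estimator include Wahl (2018), Hucker and Wahl (2022), Lecu\'e, Li and Shang (2025) and Kim et al.\ (2026). They reach regimes not considered here, but bound the risk up to multiplicative constants. Cheng (2026) obtains deterministic equivalents of the risk for analytic spectral filters, at the scale of the bulk of the empirical spectrum.

Several of our ingredients come from earlier work. Normalizing $\Gamma_n-\Gamma$ by square roots of the resolvent is already the method of Cardot, Mas and Sarda. Fixed weights like ours appear in Rei\ss\ and Wahl (2020) and Jirak and Wahl (2020), and Wahl (2019) develops perturbation series under such a weighted condition. A single contour is used by Mas and Ruymgaart (2015), and Lecu\'e, Li and Shang use one around the small eigenvalues. Koltchinskii and Lounici (2014) study the bias of a spectral projector by taking expectations in the resolvent series. Inequality (\ref{poisson}) adapts to the circle a Cauchy--Schwarz argument used along a line in relative perturbation theory; see Veseli\'c and Slapni\v car (1993). Lemma \ref{rare} starts with a change of norm like that of Hucker and Wahl. What we add is the choice of the circle, and the observation that $\E\tr K^4$, for the weighted perturbation $K$ below, is small enough to bound every remainder with no logarithmic loss.

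\section{Mathematical derivations}

The letters $c$ and $C$ denote positive constants independent of $k$, $n$, $S$ and $c_0$. We assume $k\ge k_0$ and $(k\log k)^2\le c_0n$, where $c_0\le1$ is as small as needed. This also makes $n$ as large as needed. Since $\sqrt n/k$ is at least $\log k$ and at least $\log(\sqrt n/k)$,
\begin{equation}\label{range}
\sqrt n/k\ge\tfrac14\log n .
\end{equation}

We begin with the usual decomposition. When $\widehat\lambda_k>0$ we have $\widehat S_n-S=-S\widehat Q+n^{-1}\sum_i\varepsilon_i\otimes\Gamma_n^\dag X_i$ and $\Gamma_n^\dag\Gamma_n\Gamma_n^\dag=\Gamma_n^\dag$. Hence the risk conditional on $X_1,\dots,X_n$ is
\begin{equation}\label{decomp}
\sum_{\ell}\big\|\Gamma^{1/2}\widehat QS^*e_\ell\big\|^2+\frac{\sigma_\varepsilon^2}{n}\tr(\Gamma\Gamma_n^\dag).
\end{equation}
Section \ref{prelim} constructs the series, and Section \ref{proofs} applies it to these two terms.

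\subsection{Preliminary material}\label{prelim}

Set
\[
\mu=\frac{\lambda_k+\lambda_{k+1}}2,\qquad w_j=\frac{\lambda_j}{|\lambda_j-\mu|},\qquad r=\sum_jw_j\ge1,\qquad \theta=\frac{k^2r^2}{n^2}.
\]
Assumption (\ref{H}) enters only through the following lemma.

\begin{lemma}\label{weights}
We have $r\le Ck\log k$ and $\sum_jw_j^2\le Ck^2$. In particular $r\le\sqrt n$ and $\theta\le k^2/n$.
\end{lemma}

\pf{} Let $i\le k<j$. If $i\ge k_0$, summing the gaps gives $\lambda_i-\lambda_j\ge(j-i)\lambda_j/(\kappa j)$. If $i<k_0$, then $\lambda_j/\lambda_i\le\lambda_{k_0+1}/\lambda_{k_0}<1$. In both cases $\lambda_i/(\lambda_i-\lambda_j)\le Cj/(j-i)$. Therefore
\[
w_i\le\frac{2\lambda_i}{\lambda_i-\lambda_{k+1}}\le\frac{Ck}{k+1-i},\qquad
w_j\le\frac{2\lambda_j}{\lambda_k-\lambda_j}\le\frac{Cj}{j-k}\,\frac{\lambda_j}{\lambda_k}.
\]
The indices up to $2k$ contribute at most $Ck\log k$ and $Ck^2$ to the two sums. For $j>2k$ we have $w_j\le C\lambda_j/\lambda_k\le C$, so these indices contribute at most $Ck\log k$ to each. \done

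Define
\[
E=\Gamma_n-\Gamma,\qquad J=|\Gamma-\mu I|^{1/2},\qquad K=J^{-1}EJ^{-1},\qquad \G=\{\|K\|_\infty\le1/2\}.
\]
Matrix entries always refer to the basis $(e_j)$. Independence of the scores gives
\begin{equation}\label{cov}
\E(E_{ij}E_{i\ell})=\ind_{\{j=\ell\}}\,c_{ij}\,\frac{\lambda_i\lambda_j}{n},
\end{equation}
where $c_{ij}=1$ for $i\ne j$ and $c_{ii}=\operatorname{Var}(\xi_i^2)\le C$.

We use Bernstein's inequality in the form of Tropp (2015, Theorem 7.7.1), which goes back to Minsker (2017). Let $U_i$ be independent centered self-adjoint random matrices with $U_i\le LI$ and $\sum_i\E U_i^2\le V$. Then, for $t>0$,
\begin{equation}\label{bernstein}
\Prob\Big(\lambda_{\max}\Big(\sum_iU_i\Big)>t\Big)\le\frac{4\tr V}{\|V\|_\infty}\exp\Big(-\frac{t^2/2}{\|V\|_\infty+Lt/3}\Big).
\end{equation}
The reference assumes $t\ge\|V\|_\infty^{1/2}+L/3$, but for smaller $t$ the right side exceeds $1$. The inequality extends to operators on $H$, with $V$ trace class, by compressing to the span of $e_1,\dots,e_d$ and letting $d\to\infty$.

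\begin{lemma}\label{K}
We have $\E\tr K^4\le C\theta$ and $\Prob(\G^c)\le Cn^{-40}$.
\end{lemma}

\pf{} Let $Z=J^{-1}X=\sum_j\sqrt{w_j}\,\xi_je_j$ and $W=\operatorname{diag}(w_j)$. Then $K$ is the mean of $n$ independent copies $U_i$ of $U=Z\otimes Z-W$. By Minkowski's inequality, for each $p\ge1$,
\begin{equation}\label{crude}
\E\|Z\|^{2p}+\E\|U\|_1^p+\E\|K\|_1^p\le C_p\,r^p .
\end{equation}
The operator $\E(\|Z\|^2Z\otimes Z)$ is diagonal with entries $w_j\sum_iw_i\E(\xi_i^2\xi_j^2)$, so
\begin{equation}\label{square}
\E U^2\le\E(\|Z\|^2Z\otimes Z)\le CrW .
\end{equation}
Expand $K^4$. A product in which some $U_i$ occurs exactly once has mean zero, and $\tr(U_1U_2U_1U_2)\le\tr(U_1^2U_2^2)$. Thus
\[
\E\tr K^4\le\frac{\E\tr U^4}{n^3}+\frac{3\tr[(\E U^2)^2]}{n^2}\le C\Big(\frac{r^4}{n^3}+\frac{r^2k^2}{n^2}\Big)\le C\theta .
\]

For the second claim, replace each $Z_i$ by $0$ when $\|Z_i\|^2>n^{3/4}$. By (\ref{crude}) and $r\le\sqrt n$, this changes the sample with probability at most $C_pn^{1-p/4}$, for any $p$. It changes $\E(Z\otimes Z)$ by at most $n^{-9/4}\E\|Z\|^8\le1/4$ in norm. Apply (\ref{bernstein}) to the recentered truncated summands and to their negatives, with $L=n^{3/4}$, $V=CnrW$ and $t=n/4$. Since $1\le\|W\|_\infty\le Ck$, we obtain
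\[
\Prob(\G^c)\le Cn^{-40}+8n\exp\Big(-c\min\Big\{\frac n{k^2\log k},\,n^{1/4}\Big\}\Big).
\]
By (\ref{range}), $n/(k^2\log k)\ge(\log n)/(4\sqrt{c_0})$, which suffices when $c_0$ is small. \done

Let $\nu$ be the uniform probability on the circle $|z|=\mu$. For $x\ge0$ with $x\ne\mu$, geometric series give
\begin{equation}\label{averages}
\int\frac{z\,d\nu}{z-x}=\ind_{\{x<\mu\}},\qquad
\int\frac{d\nu}{z-x}=\begin{cases}-1/x,&x>\mu,\\0,&x<\mu,\end{cases}\qquad
\int\frac{d\nu}{|z-x|^2}=\frac1{|x^2-\mu^2|}.
\end{equation}
We complexify $H$, and for $z$ on the circle we put
\[
R=(zI-\Gamma)^{-1},\qquad D=J^2R,\qquad T=\begin{cases}K+KDK+KDKDK+\cdots&\text{on }\G,\\0&\text{on }\G^c.\end{cases}
\]
Since $|z-\lambda_j|\ge|\mu-\lambda_j|$, we have $\|D\|_\infty\le1$, and the series converges in trace norm. For a continuous operator-valued function $M$ on the circle, let
\[
\Phi(M)=\int z\,RJ\,M(z)\,JR\,d\nu .
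\]

\begin{lemma}\label{circle}
On $\G$ we have $\widehat\lambda_k>\mu>\widehat\lambda_{k+1}$ and
\begin{equation}\label{repr}
\widehat Q=Q+\Phi(T),\qquad \tr(\Gamma\Gamma_n^\dag)=k+\int\tr(TD)\,d\nu .
\end{equation}
Moreover, for every $M$,
\begin{equation}\label{poisson}
\|\Gamma^{1/2}\Phi(M)\|_\infty\le\sqrt\mu\,\sup_z\|M(z)\|_\infty .
\end{equation}
\end{lemma}

\pf{} On $\G$ we have $-J^2/2\le E\le J^2/2$. So the quadratic form of $\Gamma_n-\mu I$ is at least $J^2/2$ on the kernel of $Q$ and at most $-J^2/2$ on its range. The min-max principle gives $\widehat\lambda_k>\mu>\widehat\lambda_{k+1}$.

Let $\widehat R=(zI-\Gamma_n)^{-1}$. By (\ref{averages}), $\widehat Q=\int z\widehat R\,d\nu$ and $\Gamma_n^\dag=-\int\widehat R\,d\nu$. Inverting $zI-\Gamma_n=J(D^{-1}-K)J$ by a Neumann series gives $\widehat R=R+RJTJR$, and the first identity follows. The second follows from $\tr(\Gamma\Gamma_n^\dag)=k-\tr(E\Gamma_n^\dag)$ and $\tr(E\widehat R)=\tr(KD+KDTD)=\tr(TD)$.

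Now let $\Lambda=(\Gamma+\mu I)^{1/2}$ and $F=\Lambda JR$. The operator $F$ is diagonal, and $|F_{jj}|^2=|\lambda_j^2-\mu^2|/|z-\lambda_j|^2$ is a Poisson kernel. By (\ref{averages}),
\[
\int\|Fu\|^2d\nu=\int\|F^*u\|^2d\nu=\|u\|^2 .
\]
For unit vectors $u$ and $v$, the Cauchy--Schwarz inequality then yields
\[
|\langle\Lambda\Phi(M)\Lambda u,v\rangle|=\Big|\int z\,\langle MFu,F^*v\rangle\,d\nu\Big|\le\mu\sup_z\|M(z)\|_\infty .
\]
As $\|\Gamma^{1/2}\Lambda^{-1}\|_\infty\le1$ and $\|\Lambda^{-1}\|_\infty\le\mu^{-1/2}$, this proves (\ref{poisson}). \done

The mean of $T$ is close to that of its quadratic term, $M_2=\E(KDK)$. By (\ref{cov}), the operator $JM_2J=\E(ERE)$ is diagonal, with
\begin{equation}\label{diag}
(JM_2J)_{jj}=\frac1n\sum_i\frac{c_{ij}\lambda_i\lambda_j}{z-\lambda_i}.
\end{equation}

\begin{lemma}\label{mean}
We have $\E\sup_z\|T-K\|_\infty^2\le C\theta$ and $\sup_z\|\E T-M_2\|_1\le C\theta$.
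\end{lemma}

\pf{} The inequality $\|T-K\|_\infty\le2\|K\|_\infty^2$ holds on $\G$ and on $\G^c$, so the first bound follows from Lemma \ref{K}.

Let $T_3=K+KDK+KDKDK$. On $\G$, H\"older's inequality for Schatten norms gives
\[
\|T-T_3\|_1\le\sum_{p\ge0}\|K\|_\infty^p\,\|K\|_4^4\le2\tr K^4 .
\]
Also $\E(\|T_3\|_1\ind_{\G^c})\le Cr^3\,\Prob(\G^c)^{1/2}\le C\theta$ by (\ref{crude}). Hence $\E\|T-T_3\|_1\le C\theta$. Finally, the $U_i$ are independent and centered, so $\E T_3-M_2=n^{-2}\E(UDUDU)$. This has trace norm at most $Cr^3/n^2\le C\theta$. \done

\subsection{Proofs of the main results}\label{proofs}

We treat the bias and the variance on $\G$, and then the complement of $\G$.

\begin{proposition}\label{bias}
For every unit vector $u\in H$,
\[
\Big|\E\big(\ind_\G\|\Gamma^{1/2}\widehat Qu\|^2\big)-\|\Gamma^{1/2}Qu\|^2\Big|\le C\mu\,\frac{k^2}n .
\]
\end{proposition}

\pf{} By (\ref{repr}), the difference equals
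\begin{equation}\label{three}
\E\|\Gamma^{1/2}\Phi(T)u\|^2+2\big\langle\Gamma^{1/2}\Phi(\E T)u,\Gamma^{1/2}Qu\big\rangle-\Prob(\G^c)\|\Gamma^{1/2}Qu\|^2 .
\end{equation}
Note that $\|\Gamma^{1/2}Qu\|^2\le\mu$, so the last term is negligible. By (\ref{poisson}) and Lemma \ref{mean}, the first term is at most $2\E\|\Gamma^{1/2}\Phi(K)u\|^2+C\mu\theta$, and replacing $\E T$ by $M_2$ changes the second by at most $C\mu\theta$. It remains to compute $\Phi(K)$ and $\Phi(M_2)$.

Write $i\sim j$ when $\lambda_i$ and $\lambda_j$ lie on opposite sides of $\mu$. By residues, $\Phi(K)_{ij}=-E_{ij}/|\lambda_i-\lambda_j|$ if $i\sim j$, and $\Phi(K)_{ij}=0$ otherwise. Thus (\ref{cov}) gives
\begin{equation}\label{linear}
\E\|\Gamma^{1/2}\Phi(K)u\|^2=\frac1n\sum_ju_j^2\sum_{i\sim j}\frac{\lambda_i^2\lambda_j}{(\lambda_i-\lambda_j)^2}\le\frac\mu n\sum_iw_i^2 .
\end{equation}
The inequality holds because $x/(x-\lambda_i)^2$ increases as $x$ moves from $\lambda_j$ to $\mu$. By (\ref{diag}), $\Phi(M_2)$ is diagonal, and for $j>k$ residues give
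\[
|\Phi(M_2)_{jj}|=\frac1n\sum_{i\le k}\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}\le\frac1n\sum_iw_i^2 .
\]
So $|\langle\Phi(M_2)u,\Gamma Qu\rangle|\le(\mu/n)\sum_iw_i^2$ as well, and Lemma \ref{weights} ends the proof. \done

\begin{proposition}\label{variance}
We have $\big|\E\big(\ind_\G\tr(\Gamma\Gamma_n^\dag)\big)-k-v_k/n\big|\le C\theta$, where
\[
v_k=\sum_{i,j\le k}c_{ij}-2\sum_{i\le k<j}\frac{\lambda_j}{\lambda_i-\lambda_j}
\]
satisfies $-Ck^2\log k\le v_k\le Ck^2$.
\end{proposition}

\pf{} By (\ref{repr}) and Lemmas \ref{K} and \ref{mean}, the expectation is within $C\theta$ of
\[
k+\int\tr(M_2D)\,d\nu=k+\frac1n\sum_{i,j}c_{ij}\int\frac{\lambda_i\lambda_j\,d\nu}{(z-\lambda_i)(z-\lambda_j)} .
\]
The last integral is $1$ if $i,j\le k$, is $0$ if $i,j>k$, and is $-\lambda_j/(\lambda_i-\lambda_j)$ if $i\le k<j$. In the third case its modulus is at most $w_j$, so $-2kr\le v_k\le Ck^2$. \done

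These two propositions already give the expansion on $\G$. The next lemma removes the indicator, and it is the only place where (\ref{N}) is used.

\begin{lemma}\label{rare}
Let $\Psi=\mu^{-1}\|\Gamma^{1/2}\widehat Q\|_\infty^2+\tr(\Gamma\Gamma_n^\dag)$. Under (\ref{N}), $\widehat\lambda_k>0$ almost surely and $\E(\Psi\ind_{\G^c})\le Cn^{-2}$.
\end{lemma}

\pf{} Let $\Xi$ be the $n\times k$ matrix of the first $k$ scores of the sample. Put $m=\min\{1,\lambda_{\min}(\Xi^\top\Xi/n)\}$ and $\tau=1+\|K\|_\infty$. As a quadratic form, $\Gamma_n$ is at least $m\Gamma$ on the kernel of $Q$ and at most $\mu\tau I$ on its range. Hence $\widehat\lambda_k\ge m\mu$ and $\widehat\lambda_{k+1}\le\mu\tau$. If $m>0$, every unit vector $v$ satisfies
\[
\|\Gamma^{1/2}v\|^2\le m^{-1}\|\Gamma_n^{1/2}(v-Qv)\|^2+\mu\le m^{-1}\big(2\|\Gamma_n^{1/2}v\|^2+3\mu\tau\big).
\]
Taking $v$ in the range of $\widehat Q$, and then $v=\widehat e_1,\dots,\widehat e_k$, gives $\Psi\le10k\tau/m^2$. By H\"older's inequality and Lemma \ref{K}, for any event $\mathcal F\subset\{m>0\}$,
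\begin{equation}\label{holder}
\E(\Psi\ind_{\G^c\cap\mathcal F})\le Cn^{-9}\big(\E(m^{-4}\ind_{\mathcal F})\big)^{1/2}.
\end{equation}

\emph{Case (a).} Inequality (\ref{holder}) deals with $\mathcal F=\{m\ge1/2\}$. For the complement, cut the score indices into consecutive blocks of length $k$. Call a block good if its empirical second moment matrix is at least $I/2$. If $\zeta_i\in\mathbb R^k$ holds the scores of $X_i$ in a block, then (\ref{bernstein}) applies to $I-\zeta_i\otimes\zeta_i$ with $L=1$ and, as in (\ref{square}), $V=CnkI$. So each block is bad with probability at most $q=4ke^{-cn/k}$, independently of the others. If the first good block is the $\ell$-th, then $\widehat\lambda_k\ge\lambda_{\ell k}/2$, and
\[
\Psi\le\lambda_1/\mu+\tr\Gamma/\widehat\lambda_k\le Ce^{a\ell k}.
\]
Therefore
\[
\E(\Psi\ind_{\{m<1/2\}})\le C\sum_{\ell\ge2}e^{a\ell k}q^{\ell-1}\le Cn^{-2},
\]
because $k\le\sqrt n$ and $n/k\ge\frac14\sqrt n\log n$ by (\ref{range}).

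\emph{Case (b).} Let $d_j$ be the distance from the $j$-th column $\Xi_j$ to the span of the other columns. Condition on those columns, and choose a $9\times n$ matrix $O$ whose rows are orthonormal and orthogonal to them. Then $d_j\ge\|O\Xi_j\|$. By the Cauchy--Binet formula, some $9\times9$ minor of $O$ has modulus at least $n^{-9/2}$. Conditioning also on the entries of $\Xi_j$ outside this minor shows that $O\Xi_j$ has a density at most $Cn^{9/2}$. Since $\|x\|^{-8}$ is locally integrable in $\mathbb R^9$, we get $\E d_j^{-8}\le Cn^{9/2}$. The negative second moment identity $\tr(\Xi^\top\Xi)^{-1}=\sum_jd_j^{-2}$, which follows from Schur complements, gives $m^{-1}\le1+n\sum_jd_j^{-2}$. Thus $\E m^{-4}\le Cn^{12}$, and (\ref{holder}) concludes. \done

\pf{ of Theorem \ref{main}} Multiply (\ref{decomp}) by $\ind_\G$ and take expectations. Apply Proposition \ref{bias}, by homogeneity, to each vector $S^*e_\ell$. We have $\mu\le\lambda_k$ and
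\[
\sum_\ell\|S^*e_\ell\|^2=\|S\|_2^2,\qquad \sum_\ell\|\Gamma^{1/2}QS^*e_\ell\|^2=\sum_{j>k}\lambda_j\|Se_j\|^2 ,
\]
which gives the bias term and the bound on $A_n$. Proposition \ref{variance} and $\theta\le k^2/n$ give the term $\sigma_\varepsilon^2k/n$ and the bounds on $B_n$. This proves the last assertion of the theorem. Under (\ref{N}), Lemma \ref{rare} shows that $\G^c$ adds at most $C\|S\|_2^2\lambda_k/n^2$ to $A_n$ and at most $C/n^3$ to $B_n$. \done

\pf{ of Proposition \ref{necessary}} (i) Sufficiency is Theorem \ref{main}. For necessity, first fix a large $k$ and let $n\to\infty$. The bounds of Lemma \ref{weights} then hold trivially, with constants depending on $k$. So does everything deduced from them, and $\theta=O(n^{-2})$. From (\ref{three}), (\ref{linear}), Proposition \ref{variance} and Lemmas \ref{mean} and \ref{rare},
\[
n\,\rho_n(k,e_k\otimes e_k)\to b_k:=\lambda_k\sum_{j>k}\frac{\lambda_j^2}{(\lambda_k-\lambda_j)^2},\qquad n^2\rho_n(k,0)\to\sigma_\varepsilon^2v_k .
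\]
Choose increasing integers $n_k\ge\max\{(k+1)^3,\lambda_k^{-1}\log k\}$ such that, at $n=n_k$, both quantities are within $\lambda_k$ of their limits. Set $k_n=k$ for $n_{k-1}<n\le n_k$. The expansion along this sequence forces $b_k\le Ck^2\lambda_k$ and $v_k\ge-Ck^2\log k$ for all large $k$.

The term $j=k+1$ of $b_k$ now gives the first inequality in (\ref{H}). This step uses only the upper bound on $\rho_n$, with $\|S\|_2=1$. The terms of $v_{2k}$ with $k<i\le2k<j$ give $k\sum_{j>2k}\lambda_j/\lambda_k\le Ck^2\log k$. Since $\sum_{k<j\le2k}\lambda_j\le k\lambda_k$, the second inequality follows.

(ii) Let $N_\ell=2^{2^\ell}$ and $\lambda_j=\sum_{\ell\ge1}N_\ell^{-2}e^{-j/N_\ell}$. This sequence is convex and summable. At $k=N_\ell^{3/4}$ we have $\lambda_k\ge N_\ell^{-2}/e$, while the terms of index less than $\ell$ sum to at most $\exp(-N_\ell^{1/4})$. Hence
\[
\lambda_k-\lambda_{k+1}\le\exp(-N_\ell^{1/4})+\lambda_k/N_\ell\le C\lambda_kk^{-4/3}.
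\]
The first inequality in (\ref{H}) fails, and by the proof of (i) so does the upper bound for Gaussian $X$.

(iii) Take $\lambda_j=e^{-j^4}$ and $k=\lfloor n^{1/3}\rfloor$. Let $\xi_1$ equal $0,\sqrt2,-\sqrt2$ with probabilities $\frac12,\frac14,\frac14$, and let the other scores be Gaussian. With probability $2^{-n}$ we have $\Gamma_ne_1=0$, and so $\widehat Qe_1=e_1$. Thus $\rho_n(k,t\,e_1\otimes e_1)\ge t^2\lambda_12^{-n}-\sigma_\varepsilon^2k/n$. Letting $t\to\infty$ in the upper bound would give $\lambda_12^{-n}\le Ck^2e^{-k^4}/n$, which is false for large $n$. \done

\begin{thebibliography}{99}

\bibitem{CMS} Cardot, H., Mas, A. and Sarda, P. (2007). CLT in functional linear regression models. \emph{Probab. Theory Related Fields} 138, 325--361.

\bibitem{Ch} Cheng, C. (2026). Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.

\bibitem{CM} Crambes, C. and Mas, A. (2009). Asymptotics of prediction in functional linear regression with functional outputs. arXiv:0910.3070. Journal version: \emph{Bernoulli} 19 (2013).

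\bibitem{HW} Hucker, L. and Wahl, M. (2022). A note on the prediction error of principal component regression in high dimensions. arXiv:2212.04959.

\bibitem{JW} Jirak, M. and Wahl, M. (2020). Perturbation bounds for eigenspaces under a relative gap condition. \emph{Proc. Amer. Math. Soc.} 148, 479--494.

\bibitem{Kim} Kim, J., Fu, H., Bartlett, P., Lee, J. D. and Wu, J. (2026). Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.

\bibitem{KL} Koltchinskii, V. and Lounici, K. (2014). Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. arXiv:1408.4643.

\bibitem{LLS} Lecu\'e, G., Li, Z. and Shang, Z. (2025). Sharp convergence rates for spectral methods via the feature space decomposition method. arXiv:2512.14473.

\bibitem{MR} Mas, A. and Ruymgaart, F. (2015). High-dimensional principal projections. \emph{Complex Anal. Oper. Theory} 9, 35--63.

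\bibitem{Mi} Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.} 127, 111--119.

\bibitem{RW} Rei\ss, M. and Wahl, M. (2020). Nonasymptotic upper bounds for the reconstruction error of PCA. \emph{Ann. Statist.} 48, 1098--1123.

\bibitem{Tr} Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 1--230.

\bibitem{VS} Veseli\'c, K. and Slapni\v car, I. (1993). Floating-point perturbations of Hermitian matrices. \emph{Linear Algebra Appl.} 195, 81--116.

\bibitem{W18} Wahl, M. (2018). A note on the prediction error of principal component regression. arXiv:1811.02998.

\bibitem{W19} Wahl, M. (2019). On the perturbation series for eigenvalues and eigenprojections. arXiv:1910.08460.

\end{thebibliography}

\end{document}
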